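\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Multi-Deck Riff-Shuffle Distribution is Unimodal if a Smallest Deck has Probability at Least $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The riff-shuffle distribution is known to be unimodal for two decks of equal size. We prove unimodality for any number of decks of any sizes, provided that a smallest deck is chosen with probability at least $\frac12$. This constant is best possible. For two decks of sizes $m_1$ and $m_2$, unimodality holds for all probabilities if and only if $(m_1-m_2)^2\leq m_1+m_2-2$. For many decks of equal size it can fail, but it holds for every fixed probability vector once the common size is large enough.
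\end{abstract}

\vskip 1cm

Consider $r\geq2$ decks of cards, with sizes $m_i=a_i+1\geq1$. Cards are drawn one at a time, deck $i$ being chosen independently with probability $p_i>0$, where $p_1+\dots+p_r=1$. Let $T$ be the number of draws needed to empty one of the decks. Its mass function is
\[
  f_n:=\PP(T=n+1)=\sum_{i=1}^r F_i(n),\qquad
  F_i(n)=p_i\sum \binom{n}{n_1,\dots,n_r}p_1^{n_1}\cdots p_r^{n_r},
\]
where the last sum is over $n_1+\dots+n_r=n$ with $n_i=a_i$ and $0\leq n_l\leq a_l$ for all~$l$. For $r=2$ and $m_1=m_2$ this is, up to a shift, the riff-shuffle distribution of Uppuluri and Blot~\cite{UB}. Gerhold~\cite{Ge} proved that it is then always unimodal, with at most two maximal terms, although it need not be log-concave. The case of two unequal decks is the stopped negative binomial distribution of DeVeaux, Kane, and Zelterman~\cite{DKZ}, who plot several of its shapes. In general, $T$ is the duration of the problem of the points with $r$ players, and Ross, Shahshahani, and Weiss~\cite{RSW} showed that it has an increasing failure rate. That property does not imply unimodality.

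Our main result, Proposition~\ref{main}, extends Gerhold's theorem to any number of decks of any sizes, under a condition that holds whenever a smallest deck has probability at least $\frac12$. For two equal decks this is automatic. Proposition~\ref{two} classifies the case of two decks and shows that the condition is sharp. Propositions~\ref{lc} and~\ref{large} concern $r$ decks of equal size, without a lower bound on the probabilities.

A sequence is unimodal if it is first non-decreasing and then non-increasing. We call a non-negative sequence $(x_k)$ log-concave if its support is an interval and $x_{k-1}x_{k+1}\leq x_k^2$ throughout. By a theorem of Walkup~\cite{Wa}, the binomial convolution $(x\circ y)_n=\sum_k\binom nk x_ky_{n-k}$ of two log-concave sequences is log-concave. Write $e_i$ for the sequence $(1,p_i,\dots,p_i^{a_i},0,0,\dots)$. Then $\PP(T>n)=(e_1\circ\dots\circ e_r)_n$ is log-concave, which is the result of~\cite{RSW} just mentioned. The mass function itself may behave quite differently.

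\begin{proposition}\label{lc}
  Suppose that all decks have $m$ cards. If
  \[
    (2m-3)(p_{\max}-p_{\min})^2\leq(p_{\max}+p_{\min})^2,
  \]
  then $(f_n)$ is log-concave. On the other hand, for every sufficiently large $m$ there are $r$ and $p_1,\dots,p_r$ for which $(f_n)$ is not even unimodal.
\end{proposition}
\begin{proof}
  Put $a=m-1$. We treat the summands $F_i$ two at a time, in the spirit of the synchronized sequences of~\cite{GMTW}. For $i\neq j$, a non-negative combination of $F_i$ and $F_j$ is the binomial convolution of the $e_l$, $l\neq i,j$, with a sequence $x$ that vanishes except for
  \[
    x_{a+k}=\binom{a+k}{a}y_k,\qquad y_k=\alpha p_i^k+\alpha' p_j^k,\qquad 0\leq k\leq a,
  \]
  where $\alpha,\alpha'\geq0$. For $1\leq k\leq a-1$, the hypothesis gives
  \[
    \frac{y_{k-1}y_{k+1}}{y_k^2}\leq 1+\frac{(p_i-p_j)^2}{4p_ip_j}\leq1+\frac1{2a-2}
    \leq 1+\frac{a}{k(a+k+1)}.
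  \]
  The last expression equals $\binom{a+k}{a}^2/\bigl(\binom{a+k-1}{a}\binom{a+k+1}{a}\bigr)$. Hence $x$ is log-concave, and so is the combination of $F_i$ and $F_j$. For $a<n<ra$, the point $(f_{n-1},f_{n+1})/f_n$ lies in the convex hull of the points $(F_i(n-1),F_i(n+1))/F_i(n)$. We have shown that the product of the two coordinates is at most $1$ on the edges of this polygon. The product attains its maximum on the boundary, and the first assertion follows.

  For the second one we use Poisson embedding~\cite{Ho}; see also~\cite{Ca} for limit laws with unequal probabilities. A law on $\mathbb R$ is called unimodal if its distribution function is convex to the left of some point and concave to the right of it. Weak limits of such laws are unimodal~\cite[Chapter~1]{DJ}. Let $m\geq2$ and $c=m+\sqrt m$. Draw from the decks at the jumps of independent Poisson processes, of rate $1$ for the first deck and of rate $\varepsilon$ for each other deck, where $(r-1)\varepsilon^m=m!/c^m$. If $\Gamma_m$ is a gamma variable with shape $m$ and rate $1$, then the probability that no deck is empty at time $x$ is
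  \[
    \PP(\Gamma_m>x)\,\PP(\Gamma_m>\varepsilon x)^{r-1}\longrightarrow
    \PP(\Gamma_m>x)\,e^{-(x/c)^m},\qquad r\to\infty.
  \]
  The total rate $\lambda=1+(r-1)\varepsilon$ tends to infinity. By the law of large numbers, $T/\lambda$ therefore converges in law to $X_m=\min(\Gamma_m,cW^{1/m})$, with $W$ an independent standard exponential variable. As $m\to\infty$, the variable $(X_m-m)/\sqrt m$ converges in law to $\min(Z,1)$, with $Z$ standard normal. This law is not unimodal, since it has an atom at $1$ and a strictly decreasing density on $(0,1)$. So for large $m$, and then large $r$, the law of $(T+U)/\lambda$ is not unimodal, where $U$ is independent and uniform on $[0,1]$. Hence $(f_n)$ is not unimodal.
\end{proof}

Some hypothesis is thus needed for more than two decks. Our approach is to regard decks $2,\dots,r$ as a single deck of random size. Put
\[
  p=p_1,\qquad q=1-p,\qquad t=q/p,\qquad a=a_1,\qquad A=ta.
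\]
Let the choices of decks go on forever, and let $B+1$ be the number of draws from decks $2,\dots,r$ needed to empty one of them. Then $B$ is independent of the times at which deck~$1$ is chosen. Write $\pi_k=\PP(B=k)$ and $G_k=\PP(B\geq k)$. As noted above, $(G_k)$ is log-concave. In particular,
\begin{equation}\label{flat}
  \pi_{k-1}=0<G_k\quad\text{implies}\quad G_k=1.
\end{equation}
We have
\begin{equation}\label{cond}
  \PP(T=n+1\mid B=b)=\binom na p^{a+1}q^{n-a}+\binom nb q^{b+1}p^{n-b},\qquad n\leq a+b,
\end{equation}
and this probability vanishes for $n>a+b$. For $n>a$ define
\[
  k=n-a,\qquad u=k-A=n-\frac ap,\qquad z=pu,\qquad
  w_j=\prod_{i=0}^{j-1}\frac{A-ti}{k+j-i},
\]
so that $w_0=1$ and $w_j=0$ for $j>a$. Let $c_n=\binom na p^{a+1}q^{k-1}/n$. If $b=k+j$ with $j\geq0$, then the two terms of~\eqref{cond} change by $-c_nz$ and $c_nt^2w_j(z+j)$, respectively, in the step from $n-1$ to $n$. If $b=k-1$, the probability drops from $c_nk/p$ to zero. Therefore
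\begin{equation}\label{diff}
  \frac{f_n-f_{n-1}}{c_n}=\sum_{j\geq0}\pi_{k+j}\bigl(t^2w_j(z+j)-z\bigr)-\frac{k}{p}\,\pi_{k-1}.
\end{equation}

\begin{proposition}\label{main}
  Suppose that
  \begin{equation}\label{hyp}
    p_1\geq\tfrac12\qquad\text{and}\qquad p_1(m_i-1)\geq(1-p_1)(m_1-1),\quad i=2,\dots,r.
  \end{equation}
  This holds, in particular, if deck $1$ is a smallest deck and $p_1\geq\frac12$. Then $(f_n)$ is unimodal. Its maximum is attained at one index or at two adjacent ones, except possibly when $r=2$, $p_1=\frac12$, and $m_1<m_2$.
\end{proposition}
\begin{proof}
  By~\eqref{hyp}, we have $t\leq1$ and $B\geq A$. Call the parameters exceptional if $p=\frac12$ and $B$ is constant. If $a=0$, then $f_n=q^n(pG_n+q\pi_n)$, and so
  \[
    f_{n+1}\leq q^{n+1}G_{n+1}\leq q^npG_n\leq f_n.
  \]
  By~\eqref{flat}, the equality $f_{n+1}=f_n>0$ occurs only for exceptional parameters.

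  Now let $a\geq1$. If $n<a/p$, then every possible value $b$ of $B$ satisfies $nq<b$, and hence $n<a+b$. Each term of~\eqref{cond} that is positive at $n$ is then smaller at $n-1$. Thus $(f_n)$ increases strictly on its support as long as $n<a/p$. As in~\cite{Ge}, it remains to show that a descent cannot be followed by an ascent. We assume
  \begin{equation}\label{dip}
    n\geq a/p+1,\qquad f_n>0,\qquad f_{n-2}\geq f_{n-1}\leq f_n,
  \end{equation}
  and claim that $f_{n-1}=f_n$ and that the parameters are exceptional.

  Under~\eqref{dip} we have $u\geq1$, $z\geq q$, $k\geq2$, and $G_k>0$. Put $d_j=u+tj$. For $0\leq j\leq a$,
  \begin{equation}\label{wj}
    \frac1{w_j}=\prod_{i=0}^{j-1}\Bigl(1+\frac{u+j-i+ti}{A-ti}\Bigr)
    \geq\Bigl(1+\frac{d_j}A\Bigr)^j\geq1+\frac{jd_j}{A}+\frac{j(j-1)d_j^2}{2A^2}.
  \end{equation}
  We regard $j$ as the random variable $B-k$, conditioned on $B\geq k$, and write $\E$ for its expectation. Let $\eta=\pi_{k-1}/G_k$. The inequality $G_{k-2}G_k\leq G_{k-1}^2$ says that $\pi_{k-2}/G_k\leq\eta(1+\eta)$. We apply~\eqref{diff} at $n$ and at $n-1$. In the second case $z$, $j$, and $w_j$ become $z-p$, $j+1$, and $w_j(1-d_j/k)$, and the value $B=k-1$ contributes $\pi_{k-1}(t^2-1)(z-p)$ to the sum. So~\eqref{dip} yields
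  \begin{align}
    t^2\,\E[w_j(z+j)]&\geq z+\eta k/p,\label{up}\\
    t^2\,\E[w_j(z+j+q)(1-d_j/k)]&\leq z-p+(1-t^2)\eta z+\eta(1+\eta)\frac{k-1}{p}.\label{down}
  \end{align}
  Equality in~\eqref{up} means that $f_{n-1}=f_n$. Subtracting $k$ times~\eqref{down} from $k-1$ times~\eqref{up}, and using $z+qk=u+qA$ and $pk-z=pA$, we get
  \[
    t^2\,\E\bigl[w_j\bigl((z+j+q)d_j-u-j-qA\bigr)\bigr]\geq pA-(1-t^2)\eta kz-\eta^2k^2/p.
  \]
  On the left-hand side we use $u+j\geq2qd_j$. For the right-hand side, \eqref{wj} shows that $w_j\leq1$ and $ujw_j\leq A$, so that~\eqref{up} gives $\eta kz\leq pz\,\E[jw_j]\leq pA$. With $h=\eta k/(pt^2)$, we arrive at
  \begin{equation}\label{comb}
    \E\bigl[w_j\bigl((z+j-q)d_j-qA\bigr)\bigr]\geq p(A-t^2h^2).
  \end{equation}

  Next we replace the random $j$ by a single real number. By~\eqref{up}, $\E w_j>0$. Put $L=1/\E w_j$, and define a new expectation by $\E^*X=L\,\E[w_jX]$. It is carried by $0\leq j\leq a$, and $\E^*[1/w_j]=L\,\PP(j\leq a)\leq L$. Define $J\geq0$, $d$, and $\varphi$ by
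  \[
    Jd=\E^*[jd_j],\qquad d=u+tJ,\qquad \varphi=\frac{\max(J-1,0)\,d}{2A}.
  \]
  The function $s=jd_j$ of the real variable $j\geq0$ is increasing and strictly convex, and so $\E^*j\leq J$. As a function of $s$, the quantity $d_j$ is concave, with derivative $t/(u+2tj)\leq1$. Hence $j(j-1)d_j^2=s^2-sd_j$ is convex in $s$. It is also non-negative for integer $j$. Jensen's inequality and~\eqref{wj} now give
  \begin{equation}\label{L}
    L\geq\E^*[1/w_j]\geq1+\frac{Jd}{A}(1+\varphi).
  \end{equation}
  Put $g=1-zd(1+\varphi)/A$, and note that $g<1$. By~\eqref{up} and~\eqref{L},
  \begin{equation}\label{chain}
    J\geq\E^*j\geq z(L/t^2-1)+hL\geq z(L-1)+hL\geq J(1-g)+hL.
  \end{equation}

  We show that $Jg=0$. Suppose that $J>0$. Then~\eqref{chain} gives $0\leq hL\leq Jg$. Together with~\eqref{L}, $tJ\leq d$, and $pt\leq\frac12$, this implies
  \[
    pt^2h^2L\leq\frac{pt^2J^2g^2}{L}\leq\frac{Ag}{2(1+\varphi)}.
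  \]
  Since $z\geq q$, we also have $\E^*[(z+j-q)d_j]\leq(z+J-q)d$. Multiplying~\eqref{comb} by $L$ and inserting~\eqref{L}, we find
  \[
    zd+q(J-1)d\geq A+pJd\varphi-\frac{Ag}{2(1+\varphi)}.
  \]
  Here $zd=A(1-g)/(1+\varphi)$, while $q\leq\frac12\leq p$ gives $q(J-1)d\leq A\varphi\leq pJd$. Therefore
  \[
    0\geq1-\varphi+\varphi^2-\frac{1-g}{1+\varphi}-\frac{g}{2(1+\varphi)}=\frac{\varphi^3+g/2}{1+\varphi},
  \]
  which forces $g=0$.

  As $Jg=0$, we have $h=0$ and equality throughout~\eqref{chain}. The second equality gives $f_{n-1}=f_n$, and the third gives $t=1$. The fourth gives equality in~\eqref{L}, so that $j\leq a$ almost surely. The first then shows that $j$ is constant. Since $\eta=0$, it follows from~\eqref{flat} that $B$ is constant. This proves the claim, and with it unimodality.

  For parameters that are not exceptional, we have seen that $(f_n)$ is strictly monotone on its support before and after its first weak descent. So it has at most two maximal terms. Finally, $B$ is constant only if $r=2$ or $m_2=\dots=m_r=1$. In the latter case~\eqref{hyp} gives $T=1$. If $r=2$, $p=\frac12$, and $m_1=m_2$, then the support ends at $n=a/p$, and the sequence increases strictly before that index.
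\end{proof}

The exception is real: for $m_1=2$, $m_2=4$, and $p_1=\frac12$, the variable $T$ is uniform on $\{2,3,4,5\}$. This example lies on the boundary of the following criterion.

\begin{proposition}\label{two}
  Let $r=2$, $m_1\leq m_2$, and $p=p_1$. If
  \[
    (m_2-m_1)^2\leq m_1+m_2-2,
  \]
  then $(f_n)$ is unimodal for all $0<p<1$. Otherwise there is a number $p_*$, with $(m_1-1)/(m_1+m_2-2)\leq p_*<\frac12$, such that unimodality fails precisely for $p_*<p<\frac12$. For these $p$ the sequence has exactly two peaks, the second one at the end of its support.
\end{proposition}
\begin{proof}
  Here $B$ is the constant $b=m_2-1$, and the support is $a\leq n\leq a+b$. Put $v=b-ta$. Proposition~\ref{main} applies if $t\leq1$. With the decks exchanged, it also applies if $t>1$ and $v\leq0$. So let $t\geq1$ and $v>0$. For $n=a+b-j$ with $0\leq j<b$, we have $z=p(v-j)$ and $z+j=p(v+tj)$. By~\eqref{diff}, a strict descent $f_n<f_{n-1}$ occurs if and only if
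  \begin{equation}\label{rho}
    j<v\qquad\text{and}\qquad
    \rho_j:=t^{j+2}\,\frac{v+tj}{v-j}\prod_{i=0}^{j-1}\frac{a-i}{b-i}<1.
  \end{equation}
  If $t>1$, then $\rho_0=t^2>1$, and the last step of the sequence is a strict ascent. In this case, unimodality fails exactly if~\eqref{rho} holds for some $j$.

  Condition~\eqref{rho} is open in $t$. It persists when $t$ is lowered, because $v$ does not decrease and $(v+tj)/(v-j)=1+(1+t)j/(v-j)$. Hence the set of $t\geq1$ for which it holds for some $j$ is either empty or an interval $[1,t_*)$, with $1<t_*\leq b/a\leq\infty$. To decide which, we compute, for $j+1<v$,
  \[
    \rho_{j+1}-\rho_j=\frac{\rho_j\,Q(j)}{(b-j)(v+tj)(v-j-1)},
  \]
  where
  \[
    Q(j)=tv(a+b-j)-(v+tj)(v-j)\bigl(v+(t-1)(j+1)\bigr).
  \]
  At $t=1$ we have $v=b-a$, $\rho_0=1$, and $Q(j)=v\bigl(a+b-v^2+j(j-1)\bigr)$. If $(b-a)^2\leq a+b$, then all $\rho_j$ are at least $1$, and the set is empty. Otherwise $v\geq2$ and $\rho_1<1$, and we take $p_*=1/(1+t_*)$.

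  For $t>1$, the cubic $Q$ has a positive leading coefficient, and $Q(-v/t)>0$. It thus has a negative root, and so the $j\geq0$ with $Q(j)<0$ form an interval. Consequently $(\rho_j)$ is non-decreasing, then non-increasing, then non-decreasing. Since $\rho_0>1$, the strict descents~\eqref{rho} are consecutive, which proves the last assertion.
\end{proof}

Criterion~\eqref{rho} shows that both parts of~\eqref{hyp} are sharp. Fix any $p<\frac12$ and $0<\varepsilon<1$, and let $ta\leq(1-\varepsilon)b$. For $j=\lfloor v/2\rfloor\geq\varepsilon b/2-1$ we get $\rho_j\leq t^2(2+t)(1-\varepsilon)^j$, so that unimodality fails for large $b$. Hence the constant $\frac12$ cannot be lowered, even if deck~$1$ is the smallest. Taking $a=\lfloor(1-\varepsilon)b/t\rfloor$ and exchanging the decks, we see that the term $(1-p_1)(m_1-1)$ cannot be multiplied by any constant less than~$1$.

We return to decks of equal size. The counterexamples in Proposition~\ref{lc} have probabilities that depend on $m$, and this cannot be avoided.

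\begin{proposition}\label{large}
  Fix $r$ and $p_1,\dots,p_r$. If all decks have $m$ cards and $m$ is sufficiently large, then $(f_n)$ is unimodal.
\end{proposition}
\begin{proof}
  Let $p=p_1$ be the largest probability, and call deck $i$ light if $\theta_i:=p_i/p<1$. All other decks have $F_i=F_1$. By Proposition~\ref{lc}, we may assume that a light deck exists. Let $K=\lceil a(q+\varepsilon)/p\rceil$, with a small $\varepsilon>0$. We show that, for large $m$, the sequence is log-concave on $[a,a+K]$ and decreasing afterwards.

  We have $F_1(n)=\binom na p^mq^kG_k$, and an analogous formula for each $F_i$. For a light deck and $0\leq k\leq K$, this gives
  \[
    \frac{F_i(n)}{F_1(n)}\leq\frac{\theta_i^m}{G_K}\Bigl(\frac{1-p_i}{q}\Bigr)^K
    =O\Bigl(G_K^{-1}\bigl(\theta_ie^{(1-\theta_i)(1+\varepsilon/q)}\bigr)^a\Bigr).
  \]
  To bound $G_K$ from below, assign $\lfloor a\theta_i\rfloor$ draws to each deck $i\geq2$, and the remaining $a\varepsilon/p+O(1)$ draws to one light deck. For small $\varepsilon$ and large $a$, no count exceeds $a$. By Stirling's formula, these counts have probability at least $e^{-\delta(\varepsilon)a}$ for large $a$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. Since $\theta_ie^{1-\theta_i}<1$, we can fix $\varepsilon$ such that $F_i/F_1$ is exponentially small in $a$, uniformly on $[a,a+K]$. On the other hand, the log-concavity of $(G_k)$ yields
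  \[
    \frac{F_1(n-1)F_1(n+1)}{F_1(n)^2}\leq1-\frac{a}{n(k+1)}\leq1-\frac1{r^2a},\qquad 0<k<K.
  \]
  Hence $(f_n)$ is log-concave on $[a,a+K]$ for large $m$.

  Now let $a+K\leq n\leq ra$, and put $\beta=a/n\leq p/(1+\varepsilon)$. The formulas for the $F_i$ show that $F_i(n)/F_i(n-1)\leq(1-p_i)/(1-\beta)$. Thus $\sigma:=F_1(n)/F_1(n-1)$ satisfies $1-\sigma\geq p-\beta\geq p\varepsilon/(1+\varepsilon)$, and
  \begin{equation}\label{inc}
    F_i(n)-F_i(n-1)\leq F_i(n)\,\frac{\max(\beta-p_i,0)}{1-\beta}.
  \end{equation}
  Fix a light deck $i$. Condition on the event that $T=n+1$ and deck~$1$ is the one emptied, and let $a-Y$ be the number of cards drawn from deck~$i$. Exchanging $n_1$ and $n_i$ in the definition of $F_i$, we see that
  \[
    F_i(n)/F_1(n)=\E\,\theta_i^{1+Y}\leq\theta_i.
  \]
  Lowering $n_i$ by one in the definition of $F_1$, we see that $\E[a-Y]\leq np_i/\sigma$, whence
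  \[
    \beta-p_i\leq\beta(1-\sigma)+\E Y/n.
  \]
  By Walkup's theorem the law of $Y$ is log-concave, and therefore so is its tail. This gives $\PP(Y\geq ly)\leq\PP(Y\geq y)^l$ for positive integers $l$ and $y$, and hence $\PP(Y<y)\,\E Y\leq y$. It follows that $\E Y\cdot\E\,\theta_i^{1+Y}\leq\sum_{y\geq1}y\theta_i^y=O(1)$. We insert these bounds in~\eqref{inc} and sum over the light decks, using $\sum_{i\geq2}\theta_i=q/p$. The result is
  \[
    \frac{f_n-f_{n-1}}{F_1(n)}\leq-(1-\sigma)\Bigl(1-\frac{\beta q}{p(1-\beta)}\Bigr)+O\Bigl(\frac1n\Bigr)
    \leq-\frac{p\varepsilon^2}{(1+\varepsilon)^2}+O\Bigl(\frac1n\Bigr),
  \]
  which is negative for large $m$.
\end{proof}

We do not know the least number of equal decks for which unimodality can fail.

\end{document}
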